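# Fixed and random memory lengths in scalar and multi-objective L-BFGS: a rank-one obstruction and a dimension-free local rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study L-BFGS with a fixed initial matrix, and its multi-objective extension by Lapucci and Mansueto, on smooth strongly convex problems. We ask whether the linear convergence factor tends to zero as the memory $M$ grows, uniformly in the dimension, when the Hessian is a low-rank perturbation of the initial matrix. The answer is negative already for rank one. Let $\gamma$ be the Armijo parameter. For every $M\ge4$ and every $r\in(0,1-2\gamma]$, we construct a problem, in a dimension growing linearly with $M$, on which all unit steps are accepted and the factor is exactly $r$. Near the solution, its Hessians differ from the initial matrix by a rank-one term of norm at most $Cr$, where $C$ is an absolute constant. We then show that the obstruction disappears if the number of pairs used is drawn uniformly between $M/2$ and $M$ at each iteration. At regular limit points where the objectives have balanced curvatures, the factor is then almost surely $O(M^{-1/2})$ for errors of bounded rank and bounded conditioning, in every dimension. The two conditions on the limit point always hold for one objective.

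**Keywords** Multi-objective optimization · Quasi-Newton methods · Limited memory · Rate of convergence · Randomization

**Mathematics Subject Classification** 90C29 · 90C30 · 90C53

## 1 Introduction

Descent methods for Multi-Objective Optimization (MOO) seek a Pareto optimal point without fixing weights for the objectives in advance. They include steepest descent [1], Newton [2] and Quasi-Newton [3, 4] algorithms. Among the latter, those sharing one matrix among all the objectives [5, 6] have particularly cheap subproblems.

In large scale problems, even one dense matrix is too expensive. The L-BFGS method [7, 8] rebuilds it at every iteration from an initial matrix and the $M$ latest vectors pairs. Lapucci and Mansueto [9] carried this idea over to MOO and proved R-linear convergence under strong convexity. Their bound, like that of [8], deteriorates as $M$ grows, and they select $M$ experimentally.

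One expects a larger memory to bring the method closer to BFGS, which converges superlinearly [10]. For large problems, the natural setting for this expectation is a Hessian that differs substantially from the initial matrix in only a few directions. In Hilbert spaces, a compact difference is enough for the superlinear convergence of BFGS [11] and of conjugate gradients [12]. The limited memory counterpart would be a convergence factor that vanishes as $M\to\infty$, uniformly in the dimension.

We show that this counterpart is false, and that a small change to the method makes it true. Our results concern strongly convex problems with any number $m$ of objectives, a fixed initial matrix, and a Wolfe line search that tries the unit step first.

- (i) For every $M\ge4$, every factor $r\in(0,1-2\gamma]$ occurs on a problem whose Hessian error near the solution has rank one and norm at most $Cr$ (Proposition 1). Here $C$ is absolute, and any dimension $n\ge2\lceil M/16\rceil+m$ is allowed. For the Armijo parameter $\gamma=10^{-4}$ of [9], the factor can be $0.9998$ however large $M$ is.
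- (ii) Suppose that the number of pairs used is drawn uniformly from $L$ values at each iteration. At a regular limit point with balanced curvatures, the factor is almost surely bounded by a multiple of the root mean square of the $L$ largest eigenvalue errors (Proposition 2). The multiple depends on the conditioning, the curvature balance and the line search parameters, but not on $n$, $m$ or $M$.

Thus, in the worst case over rank-one errors of bounded size and for large $M$, no fixed length between $M/2$ and $M$ is as good as a random mixture of these lengths.

Earlier fast rates for limited memory methods modify the stored pairs, through aggregation [13] or greedy selection [14]. Boggs and Byrd [15] vary the number of pairs by a deterministic adaptive rule. To our knowledge, no dimension-free rate of the above kind has been published for unmodified pairs.

On the negative side, the linear convergence of conjugate gradients after a nonstandard start [16] is a precedent for (i). Trajectories generated by orthogonal maps appear in the nonconvex BFGS examples of [17, 18], and a strongly convex realization by cutoff functions appears in [19]. Our construction uses Clark's unitary operators [20]. The link between inner functions and stationary products of projections is due to Kwapień and Mycielski [21].

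The manuscript proceeds as follows. Sect. 2 collects the basic notions and Sect. 3 describes the algorithm. The two main results are proved in Sect. 4 and compared in Sect. 5. Sect. 6 concludes, and the appendices contain the two technical constructions.

## 2 Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T,$$

where $m\ge1$. We write $J_F$ for the Jacobian and set $\mathcal D(x,d)=\max_j\nabla f_j(x)^Td$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The following assumption holds throughout.

**Assumption 1** $F$ is twice continuously differentiable, and there exist $a,b>0$ such that $aI\preceq\nabla^2f_j(x)\preceq bI$ for all $x$ and $j$.

A point $x^*$ is then Pareto optimal if and only if $J_F(x^*)^T\lambda^*=0$ for some $\lambda^*$ in the unit simplex. The *convergence factor* of a sequence $x_k\to x^*$ is

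$$R=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k},$$

with $R=0$ in case of finite termination.

### 2.1 Single Hessian matrix approximation

Given $H=B^{-1}\succ0$, the direction of [5, 9] is

$$d=-HJ_F(x)^T\lambda,\qquad \lambda\in\arg\min\Big\{\lambda^TJ_F(x)HJ_F(x)^T\lambda\ :\ \lambda\ge0,\ \textstyle\sum_j\lambda_j=1\Big\}.\tag{1}$$

It vanishes exactly at Pareto optimal points. By the optimality conditions, $\nabla f_j(x)^Td=\mathcal D(x,d)=-d^TBd$ whenever $\lambda_j>0$.

For $\gamma\in(0,1/2)$ and $\sigma\in(\gamma,1)$, the Wolfe conditions for MOO [22] are

$$F(x+\alpha d)\le F(x)+\mathbf 1\gamma\alpha\mathcal D(x,d),\qquad \mathcal D(x+\alpha d,d)\ge\sigma\mathcal D(x,d).\tag{2}$$

The BFGS update with a pair $(s,u)$ such that $s^Tu>0$ is

$$H_+=\Big(I-\frac{su^T}{s^Tu}\Big)H\Big(I-\frac{us^T}{s^Tu}\Big)+\frac{ss^T}{s^Tu},\qquad B_+=B-\frac{Bss^TB}{s^TBs}+\frac{uu^T}{s^Tu}.\tag{3}$$

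Multiplying $s$ and $u$ by the same nonzero number does not change it. If $s=u=w$ is a unit vector, then

$$H_+-I=P(H-I)P,\qquad P=I-ww^T.\tag{4}$$

### 2.2 The error of the initial matrix

**Definition 1** A Pareto optimal point $x^*$ is *regular* if $J_F(x^*)$ has rank $m-1$ and the multipliers vector $\lambda^*$, which is then unique, is positive.

At a regular point we set

$$A=\sum_j\lambda_j^*\nabla^2f_j(x^*),\qquad \mathcal N=\ker J_F(x^*).$$

If $\mathcal N=\{0\}$, all the points near $x^*$ are Pareto optimal, so we leave this case aside.

Let $B^0=(H^0)^{-1}$ be the initial matrix, and let the columns of $Z$ be a basis of $\mathcal N$. We denote by $\mu_i$ the eigenvalues of $(Z^TB^0Z)^{-1}Z^TAZ$. The *eigenvalue errors* $e_1\ge e_2\ge\dots$ are the numbers $|\mu_i-1|$ in decreasing order, followed by zeros. We also set

$$\mu_-=\min\{1,\min_i\mu_i\},\qquad\mu_+=\max\{1,\max_i\mu_i\},\qquad\kappa=\mu_+/\mu_-,$$

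$$\beta=\max_j\ \max_{0\ne d\in\mathcal N}\frac{d^T\nabla^2f_j(x^*)d}{d^TAd}\ge1,\qquad \theta=\min\Big\{\sigma,\ 1-\frac{\beta}{2(1-\gamma)}\Big\}<\frac12 .$$

**Definition 2** A regular point is *balanced* if $\beta<2(1-\gamma)$, that is, if $\theta>0$.

For $m=1$, the minimizer is always regular and balanced. For $m\ge2$, without a condition of this kind, (2) can reject the unit step even when $B=A$; see [6, Example 2].

## 3 A limited memory method with variable memory length

Algorithm 1 stores the latest $M$ pairs. For $0\le\ell\le M$, let $H^k_\ell=(B^k_\ell)^{-1}$ be the matrix obtained from $H^0$ by applying (3) with the latest $\min\{\ell,k\}$ pairs, oldest first.

**Algorithm 1** Limited Memory Quasi-Newton Method with length set $\mathcal L$

**Require:** $x_0$, $\gamma$, $\sigma$, $H^0\succ0$, $M$, a nonempty set $\mathcal L\subseteq\{0,\dots,M\}$.

For $k=0,1,2,\dots$:

1. Draw $M_k$ uniformly from $\mathcal L$, independently of the past.
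2. Compute $\lambda^k$ and $d_k$ from (1) with $x=x_k$ and $H=H^k_{M_k}$. Stop if $d_k=0$.
3. Set $\alpha_k=1$ if this value satisfies (2). Otherwise, find $\alpha_k>0$ satisfying (2).
4. Set $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $u_k=[J_F(x_{k+1})-J_F(x_k)]^T\lambda^k$.
5. Store $(s_k,u_k)$ and, if $k\ge M$, discard $(s_{k-M},u_{k-M})$.

The choices in steps 2 and 3 are understood to be measurable functions of the history.

**Remark 1** For $\mathcal L=\{M\}$, this is the method of [9], whose safeguard for nonconvex problems is inactive under Assumption 1. If also $m=1$, it is L-BFGS with a fixed initial matrix. Other sets $\mathcal L$ only shorten the two-loop recursion, so they increase neither the storage nor the cost of the recursion.

**Remark 2** Assumption 1 gives $s_k^Tu_k\ge a\|s_k\|^2$ and $\|u_k\|^2\le b\,s_k^Tu_k$. The trace and determinant formulas for (3) then yield, as in [8, 9],

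$$\operatorname{Tr}B^k_\ell\le\tilde b:=\operatorname{Tr}B^0+Mb,\qquad \det B^k_\ell\ge\det B^0\cdot\min\{1,a/\tilde b\}^M .$$

Hence all these matrices lie in a fixed compact set of positive definite matrices. The proof of [9, Proposition 4] needs nothing else about them. It shows that every run converges to a Pareto optimal point.

## 4 Convergence analysis

We first deal with a fixed memory length and then with a random one. In both cases we use the invariance of the algorithm under linear changes of variables, with $B^0$ transformed like a Hessian. We set $C=2\cdot10^7$; no effort has been made to reduce this constant.

### 4.1 Fixed memory length

We begin with two technical lemmas. The first one provides a self-similar trajectory for the function $\frac12\|x\|^2$ and the initial matrix $H^0=I+e\,vv^T$.

**Lemma 1** *Let $M\ge4$, $r\in(0,1)$ and $N=2\lceil M/16\rceil+1$. There exist an orthogonal matrix $U\in\mathbb R^{N\times N}$, unit vectors $v,w$, a vector $\bar x$, and numbers $e\in(0,Cr]$, $\phi\in(0,1)$ with the following properties. For $k\in\mathbb Z$, set*

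$$\bar x_k=(-rU)^k\bar x,\qquad w_k=U^kw,\qquad P_k=I-w_kw_k^T,\qquad q_k=P_{k-1}\cdots P_{k-M}v.$$

*Then:*

- (i) $\bar x_{k+1}-\bar x_k=-(1+r\phi)(w_k^T\bar x_k)\,w_k\ne0$;
- (ii) $\bar x_{k+1}=-e\,(q_k^T\bar x_k)\,q_k$;
- (iii) $Uv=v$, $\ v^Tw\ne0$, $\ w_0^Tw_1>1/2$ *and* $w_0^Tw_2\ne0$.

**Proof** See Appendix A. □

By (i) and (4), the limited memory matrix along this trajectory is $I+e\,q_kq_k^T$. Thus (ii) says that $\bar x_{k+1}$ results from a unit L-BFGS step at $\bar x_k$. However, the trajectory has an infinite past. The next lemma shows that a run starting with an empty memory can enter it exactly.

**Lemma 2** *In the setting of Lemma 1, let $r\le1-2\gamma$ and $\eta>0$. There exist a strongly convex $f\in C^\infty(\mathbb R^N)$ and a starting point such that:*

- (i) *$f(x)=\frac12\|x\|^2$ near the origin, and every $\nabla^2f(x)$ is within $\eta$ of a matrix $I-t\,vv^T$ with $0\le t\le e/(1+e)$;*
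- (ii) *Algorithm 1 with $m=1$, $\mathcal L=\{M\}$ and $H^0=I+e\,vv^T$ accepts all unit steps and, after finitely many iterations, generates $\bar x_2,\bar x_3,\dots$*

**Proof** See Appendix B. □

We can now state the first main result.

**Proposition 1** *Let $m\ge1$, $M\ge4$, $n\ge2\lceil M/16\rceil+m$, $r\in(0,1-2\gamma]$ and $\eta\in(0,1)$. There exist $F\in C^\infty(\mathbb R^n,\mathbb R^m)$, a point $x_0$, a unit vector $v$ and a number $e\in(0,Cr]$ such that:*

- (i) *every $\nabla^2f_j(x)$ is within $\eta$ of a matrix $I+t\,vv^T$ with $0\le t\le e$, so that Assumption 1 holds;*
- (ii) *Algorithm 1 with $\mathcal L=\{M\}$ and $H^0=I$ takes $\alpha_k=1$ for all $k$ and converges to a regular balanced point $x^*$;*
- (iii) *near $x^*$, all the objectives are quadratic with Hessian $A=I+e\,vv^T$;*
- (iv) *for all large $k$,*

$$\|A^{1/2}(x_{k+1}-x^*)\|=r\,\|A^{1/2}(x_k-x^*)\|>0 .$$

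*In particular, $R=r$.*

**Proof** Take $f$ from Lemma 2, with tolerance $\eta/(1+e)$. Since $n-N\ge m-1$, there are affinely independent points $y_1,\dots,y_m\in\mathbb R^{n-N}$ whose sum is zero. Define

$$f_j(x,y)=f(x)+\tfrac12\|y-y_j\|^2 .$$

We start from the point of Lemma 2 and $y=0$, with initial matrix $\operatorname{diag}(I+e\,vv^T,I)$.

As long as $y=0$ and the pairs have no $y$-component, the current matrix has the form $\operatorname{diag}(H,I)$. The function minimized in (1) is then

$$\nabla f(x)^TH\nabla f(x)+\Big\|\sum_j\lambda_jy_j\Big\|^2 .$$

Hence $\lambda=\mathbf 1/m$ and $d=(-H\nabla f(x),0)$. Conditions (2) reduce to the scalar ones for $f$, and the new pair has no $y$-component. By induction, the run is that of Lemma 2.

Its limit is the origin, where $\lambda^*=\mathbf 1/m$, the Jacobian has rank $m-1$ and $\beta=1$. Moreover, $\|\bar x_{k+1}\|=r\|\bar x_k\|>0$. The substitution $x=(I+e\,vv^T)^{1/2}x'$ turns the initial matrix into $I$ and gives all the claims. □

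**Remark 3** If also $r\le\sigma$, the estimates in Appendix B show that all the steps satisfy the strong Wolfe conditions.

### 4.2 Random memory length

We first describe the local behavior for an arbitrary sequence of lengths $M_k\le M$. Consider an infinite run converging to a regular point $x^*$, and choose coordinates in which $A=I$.

**Notation:** We denote by $\Pi$ the orthogonal projector onto $\mathcal N$, and by $[B]$ the restriction of $\Pi B$ to $\mathcal N$. The operator $E=[B^0]^{-1}-I$ on $\mathcal N$ has eigenvalues $\mu_i-1$. We write $d^k_\ell$ for the direction (1) at $x_k$ with $H=H^k_\ell$.

**Lemma 3** *For large $k$, there exist nonzero vectors $g_k\in\mathcal N$ and unit vectors $w_k=s_k/\|s_k\|+o(1)$ in $\mathcal N$ with the following properties. On $\mathcal N$, set*

$$P_k=I-w_kw_k^T,\qquad E^k_\ell=P_{k-1}\cdots P_{k-\ell}\,E\,P_{k-\ell}\cdots P_{k-1},\qquad \varepsilon_k=\frac{\|E^k_{M_k}g_k\|}{\|g_k\|}.$$

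*Then:*

- (i) *$[B^k_\ell]^{-1}=I+E^k_\ell+o(1)$ and $d^k_\ell=-(I+E^k_\ell)g_k+o(\|g_k\|)$ for all $\ell\le M$;*
- (ii) *$\|s_k\|=O(\|g_k\|)$ and $\|g_{k+1}\|\le(1+o(1))\|g_k\|$;*
- (iii) *if $x^*$ is balanced, then $\|g_{k+1}\|\le(\varepsilon_k+o(1))\|g_k\|$ along the indices with $\varepsilon_k\le\theta/2$.*

**Proof** By regularity, the vectors $\nabla f_j(x)-\nabla f_1(x)$, $j\ge2$, are linearly independent near $x^*$. Let $\Pi(x)$ be the orthogonal projector onto their orthogonal complement $\mathcal N(x)$, and note that $\mathcal N(x^*)=\mathcal N$.

The vector $g(x)=\Pi(x)J_F(x)^T\lambda$ is the same for all $\lambda$ whose entries sum to one. Taking $\lambda=\lambda^*$, we see that $g$ is continuously differentiable, with $g(x^*)=0$ and $g'(x^*)=\Pi$.

Comparing with $\lambda^*$ in (1) and using Remark 2, we find that the multipliers of $d^k_\ell$ tend to $\lambda^*$. They are therefore eventually positive, and then

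$$d^k_\ell\in\mathcal N(x_k),\qquad \Pi(x_k)B^k_\ell d^k_\ell=-g(x_k),\qquad \nabla f_j(x_k)^Td^k_\ell=g(x_k)^Td^k_\ell\quad\forall j.\tag{5}$$

Thus $\|d^k_\ell\|$ and $\|g(x_k)\|$ are of the same order. Set $g_k=\Pi g(x_k)$ and $w_k=\Pi s_k/\|\Pi s_k\|$. Since $\Pi(x_k)\to\Pi$, we get $g_k=g(x_k)+o(\|g_k\|)$, $w_k=s_k/\|s_k\|+o(1)$ and

$$g_{k+1}=g_k+s_k+o(\|s_k\|).\tag{6}$$

(i) Since $\lambda^k\to\lambda^*$, we have $u_k=s_k+o(\|s_k\|)$. Replacing each pair with $(w_i,w_i)$ thus changes $B^k_\ell$ by $o(1)$. For pairs in $\mathcal N$, the map $B\mapsto[B]$ commutes with the second formula in (3). Now (4) gives the first claim, and (5) gives the second.

(ii) Summing the sufficient decrease conditions with weights $\lambda^*_j$ yields

$$g(x_k)^Ts_k+\big(\tfrac12+o(1)\big)\|s_k\|^2\le0 .$$

Hence $\|s_k\|=O(\|g_k\|)$ and $\|g(x_k)+s_k\|^2\le\|g(x_k)\|^2+o(\|s_k\|^2)$. We conclude by (6).

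(iii) Let $t_k=-\mathcal D(x_k,d_k)/\|d_k\|^2$. By (i) and (5),

$$|t_k-1|\le\frac{\varepsilon_k}{1-\varepsilon_k}+o(1)\le\frac{2\theta}3+o(1).$$

Taylor's theorem gives

$$f_j(x_k+d_k)-f_j(x_k)\le\big(-t_k+\beta/2+o(1)\big)\|d_k\|^2,$$

$$\mathcal D(x_k+d_k,d_k)\ge\sum_j\lambda_j^*\nabla f_j(x_k+d_k)^Td_k=\big(1-t_k+o(1)\big)\|d_k\|^2 .$$

By the definition of $\theta$, for large $k$ we have $(1-\gamma)t_k>\beta/2$ and $(1-\sigma)t_k<1$, both with a fixed margin. So the unit step is accepted. By (i) and (6), $g_{k+1}=-E^k_{M_k}g_k+o(\|g_k\|)$. □

The limit point depends on all the random draws. We therefore need a law of large numbers that holds for all test functions at once. Let $L=|\mathcal L|$ and let $\operatorname{avg}_\ell$ denote the mean over $\ell\in\mathcal L$. In the original coordinates, define

$$\xi_k=\big(B^k_\ell,\ d^k_\ell/\|d^k_\ell\|\big)_{\ell\in\mathcal L},$$

keeping $\xi_k$ constant after a possible termination. By Remark 2, $\xi_k$ lies in a deterministic compact set $\mathcal X$.

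**Lemma 4** *Almost surely, for every continuous $\Psi:\mathcal X\times\mathcal L\to\mathbb R$,*

$$\lim_{K\to\infty}\frac1K\sum_{k<K}\big[\Psi(\xi_k,M_k)-\operatorname{avg}_\ell\Psi(\xi_k,\ell)\big]=0 .$$

**Proof** The state $\xi_k$ is determined before $M_k$ is drawn. For fixed $\Psi$, the summands are thus bounded martingale differences, and their means tend to zero almost surely. This holds simultaneously on a countable dense set of functions, and extends to all $\Psi$ by uniform approximation. □

We are now ready to prove the second main result.

**Proposition 2** *Let Assumption 1 hold. Almost surely, if the sequence generated by Algorithm 1 converges to a regular balanced point, then*

$$R\le\frac{4\kappa^2}{\theta}\left(\frac{e_1^2+\dots+e_L^2}{L}\right)^{1/2},\tag{7}$$

*where $\kappa$, $\theta$ and $e_i$ refer to that point.*

**Proof** Consider an infinite run with such a limit, on which the conclusion of Lemma 4 holds. Let $\bar e_L$ be the square root in (7). For a bounded sequence $\{a_k\}$, write $\langle a_k\rangle=\limsup_K\frac1K\sum_{k<K}a_k$. Finitely many terms do not affect this quantity. On $\mathcal N$, define the seminorm

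$$|y|_k^2=\operatorname{avg}_\ell\|E^k_\ell y\|^2 .$$

*Step 1: the steps are small in the seminorm.* Split $E=\tilde E+\hat E$ spectrally, with $\tilde E$ carrying the $L$ eigenvalues of largest modulus. Then $\|\tilde E\|_F^2=L\bar e_L^2$ and $\|\hat E\|\le\bar e_L$.

Define $\tilde E^k_\ell$ from $\tilde E$ as in Lemma 3. Since $\tilde E^{k+1}_{\ell+1}=P_k\tilde E^k_\ell P_k$, we have the classical Frobenius estimate (cf. [10])

$$\|\tilde E^k_\ell w_k\|^2\le\|\tilde E^k_\ell\|_F^2-\|\tilde E^{k+1}_{\ell+1}\|_F^2 .$$

For each fixed value of $k-\ell$, these terms sum to at most $\|\tilde E\|_F^2$. Hence $\langle\sum_{\ell\le M}\|\tilde E^k_\ell w_k\|^2\rangle\le L\bar e_L^2$. Since $\|E^k_\ell w_k\|\le\|\tilde E^k_\ell w_k\|+\bar e_L$, we obtain

$$\big\langle|w_k|_k^2\big\rangle\le4\bar e_L^2.\tag{8}$$

*Step 2: averaging over the lengths.* Set

$$\hat g_k=g_k/\|g_k\|,\qquad h^k_\ell=(I+E^k_\ell)\hat g_k,\qquad \hat h^k_\ell=h^k_\ell/\|h^k_\ell\| .$$

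The spectrum of $I+E^k_\ell$ lies in $[\mu_-,\mu_+]$, and $w_k=-\hat h^k_{M_k}+o(1)$.

The states $\xi_k$ approach the closed subset of $\mathcal X$ on which all the directions $d_\ell$ belong to $\mathcal N$. On this subset, put $E_\ell=[B_\ell]^{-1}-I$ and consider the continuous functions

$$\frac{\operatorname{avg}_i\|E_id_\ell\|^2}{\|d_\ell\|^2},\qquad\frac{\|E_\ell[B_\ell]d_\ell\|^2}{\|[B_\ell]d_\ell\|^2}.$$

Extend them continuously to $\mathcal X\times\mathcal L$. By Lemma 3(i), their values at $(\xi_k,\ell)$ are $|\hat h^k_\ell|_k^2+o(1)$ and $\|E^k_\ell\hat g_k\|^2+o(1)$. Lemma 4 and (8) now give

$$\big\langle\operatorname{avg}_\ell|\hat h^k_\ell|_k^2\big\rangle\le4\bar e_L^2,\qquad \langle\varepsilon_k^2\rangle=\big\langle|\hat g_k|_k^2\big\rangle.\tag{9}$$

*Step 3: from the directions to the gradient.* Let $\bar E=\operatorname{avg}_\ell E^k_\ell$ and $\bar h=\operatorname{avg}_\ell h^k_\ell=(I+\bar E)\hat g_k$. Then

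$$\hat g_k=\bar h-(I+\bar E)^{-1}\bar E\bar h .$$

For all $y\in\mathcal N$ we have $\|\bar Ey\|\le|y|_k\le e_1\|y\|$. Moreover, $e_1\le\mu_+-\mu_-$ and $\|h^k_\ell\|\le\kappa$. Therefore

$$|\hat g_k|_k\le\Big(1+\frac{e_1}{\mu_-}\Big)|\bar h|_k\le\kappa^2\big(\operatorname{avg}_\ell|\hat h^k_\ell|_k^2\big)^{1/2}.$$

Together with (9), this yields $\langle\varepsilon_k^2\rangle\le4\kappa^4\bar e_L^2$.

*Step 4: the rate.* Use Lemma 3(iii) when $\varepsilon_k\le\theta/2$, and Lemma 3(ii) otherwise. In both cases,

$$\|g_{k+1}\|/\|g_k\|\le2\varepsilon_k/\theta+o(1).$$

A geometric mean is at most the corresponding root mean square, so $\limsup_k\|g_k\|^{1/k}\le4\kappa^2\bar e_L/\theta$. If this bound is at least one, (7) is trivial. Otherwise, (7) follows from $\|x_k-x^*\|\le\sum_{i\ge k}\|s_i\|$ and $\|s_i\|=O(\|g_i\|)$. □

**Remark 4** Consider a family of problems of growing dimension with $\kappa^2/\theta$ bounded. Suppose that the errors $e_i$ are dominated by one sequence tending to zero, which is the finite-dimensional form of compactness. Then the bound (7) tends to zero as $L\to\infty$, uniformly over the family.

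## 5 Overall comparison

Fix $m\ge1$, $\bar e>0$ and $H^0=I$. We say that a run, in any dimension, is *of rank-one type* if it converges to a regular point at which all the Hessians equal $I+e\,vv^T$, for a unit vector $v$ and some $e\in[0,\bar e]$. For such runs,

$$e_1\le\bar e,\qquad e_2=0,\qquad\kappa\le1+\bar e,\qquad\theta=\min\Big\{\sigma,\frac{1-2\gamma}{2-2\gamma}\Big\}.$$

**Corollary 1** *Let $M\ge4$.*

- (i) *For $\mathcal L=\{M\}$, the supremum of $R$ over the runs of rank-one type is at least $\min\{\bar e/C,\,1-2\gamma\}$. If $\bar e\le\theta/2$, it lies in $[\bar e/C,\bar e]$.*
- (ii) *For $\mathcal L=\{\lceil M/2\rceil,\dots,M\}$ and any problem and starting point, almost surely a run of rank-one type satisfies*

$$R\le\frac{6(1+\bar e)^2\,\bar e}{\theta\sqrt M}.$$

**Proof** The lower bound in (i) is Proposition 1; note that $\theta/2\le1-2\gamma$. The upper bound follows from Lemma 3, because $\varepsilon_k\le e_1$. Part (ii) is (7) with $L>M/2$. □

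The unit-step gradient method, which stores no pairs, has factor $e$ on a quadratic with Hessian $I+e\,vv^T$ and $e<1$. Thus, for small errors, a fixed memory of any size $M\ge4$ improves on that worst case by at most an absolute constant.

Part (ii) applies in particular to the problems and starting points of Proposition 1. Indeed, the randomized run also stays in the subspace $y=0$ and has the same limit.

## 6 Conclusions

In this paper we showed that a longer fixed memory does not bring L-BFGS close to superlinear convergence uniformly in the dimension, even for a rank-one Hessian error of bounded size. The same holds for the multi-objective method of [9]. Drawing the number of pairs at random removes the obstruction at regular balanced points, with no additional storage.

The negative result concerns constructed runs, and we make no claim on how often they arise in practice. Initial matrices rescaled at each iteration are not covered. We also do not know whether the exponent $1/2$ in Corollary 1 is optimal.

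## A Proof of Lemma 1

### A.1 Choice of a Blaschke product

Let $p=\lceil M/16\rceil$. We look for distinct nonreal points $\zeta_1,\dots,\zeta_{2p}$ in the open unit disc, closed under conjugation, and for a number $c>0$. With

$$\Phi(z)=\prod_{i=1}^{2p}\frac{z-\zeta_i}{1-\bar\zeta_iz},\qquad\phi=\Phi(-r),$$

we require

$$\zeta_i^M(\zeta_i+r)=\pm c\,(1-\zeta_i)\quad\text{for all }i,\text{ with a common sign},\tag{A1}$$

$$1/\Phi(0)-1/\phi=r.\tag{A2}$$

Note that $0<\Phi<1$ on $(-1,1)$, $\Phi(1)=1$ and $\Phi(0)=\prod_i|\zeta_i|=1/\Phi(\infty)$.

*Solving (A1).* On the sector $0<|z|\le1$, $0<\vartheta=\arg z\le\pi/4$, let

$$\Lambda(z)=M\log z+\log(z+r)-\log(1-z).$$

There we have

$$\operatorname{Re}z\Lambda'(z)=M+\operatorname{Re}\frac z{z+r}+\operatorname{Re}\frac z{1-z}\ge M-\frac12,\qquad M\vartheta<\operatorname{Im}\Lambda(z)<(M+1)\vartheta+\frac\pi2 .$$

The first inequality says that $\operatorname{Im}\Lambda$ is strictly increasing in $\vartheta$. So, for each integer $1\le j\le M/4$, the set $\operatorname{Im}\Lambda=j\pi$ is a smooth curve parametrized by $|z|\in(0,1]$, on which

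$$\frac{(j-1/2)\pi}{M+1}<\vartheta<\frac\pi4 .$$

Along this curve, the derivative of $\operatorname{Re}\Lambda$ with respect to $\log|z|$ is $|z\Lambda'|^2/\operatorname{Re}z\Lambda'>0$. Thus $c=\exp\operatorname{Re}\Lambda$ increases from $0$ to a value $c_j$, attained at $|z|=1$.

Let $j_0=\lfloor M/4\rfloor$. We select the $p$ curves with $j=j_0,j_0-2,\dots,j_0-2(p-1)$. If $p\ge2$, then $j_0\ge4(p-1)$, so $j_0\ge4$ and $j\ge j_0/2$. For every $p$, it follows that

$$j-\tfrac12\ge\frac{j_0+1}4\ge\frac{M+1}{16}.$$

On the selected curves, therefore, $\vartheta>\pi/16$. Hence $\sin(\pi/16)\le|1-z|\le1$ and $|z|\le|z+r|\le2$, which gives

$$|z|^{M+1}\le c\le11|z|^M,\qquad|1-z|^{-2}\le27.\tag{A3}$$

For $0<c<c^*=\min_jc_j$, take the point with parameter $c$ on each selected curve, together with its conjugate. The indices $j$ have the same parity, so (A1) holds.

The value $\Phi(0)$ is continuous and increasing in $c$, and tends to zero with $c$. As $c\to c^*$, one conjugate pair reaches the unit circle. By (A3), $c^*\ge1$, and the other points have limits with $|z|^M\ge1/11$. Thus the limit of $\Phi(0)$ is at least

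$$11^{-2(p-1)/M}\ge11^{-1/8}>1/\sqrt2 .$$

We now restrict $c$ to the interval on which $1/2\le\Phi(0)\le1/\sqrt2$.

*Two estimates.* On this interval, every zero satisfies $|\zeta|^2\ge1/2$, and hence $\operatorname{Re}\zeta\ge1/2$. Then $|1+r\zeta|^2\ge1+r$, so that

$$\left|\frac{r+\zeta}{1+r\zeta}\right|^2=1-\frac{(1-r^2)(1-|\zeta|^2)}{|1+r\zeta|^2}\ge r+(1-r)|\zeta|^2\ge|\zeta|^{2(1-r)}.$$

Multiplying over the zeros, we get

$$\phi\ge\Phi(0)^{1-r}\ge2^{r-1}\ge1-(1-r)\log2,\qquad\text{and so}\quad\phi-r\ge0.3\,(1-r).\tag{A4}$$

Next, for $t\in[-1,0]$ and a zero $\zeta=|\zeta|\exp(\mathrm i\vartheta)$, let $G_\zeta(t)=\log|1-\bar\zeta t|-\log|t-\zeta|$. Conjugate zeros give the same function, so take $\vartheta>0$. Then

$$G_\zeta''(t)=\operatorname{Re}\left[\frac1{(\zeta-t)^2}-\frac1{(1/\bar\zeta-t)^2}\right]=2\int_{|\zeta|}^{1/|\zeta|}\operatorname{Re}\frac{\exp(\mathrm i\vartheta)}{(s\exp(\mathrm i\vartheta)-t)^3}\,ds>0,$$

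because the last fraction has argument in $[-2\vartheta,\vartheta]$ and $\vartheta<\pi/4$. Thus $1/\Phi=\exp\sum_iG_{\zeta_i}$ is strictly convex on $[-r,0]$.

Also, $G_\zeta'(0)\le1/|\zeta|-|\zeta|$. By the superadditivity of $\sinh$ on $[0,\infty)$, these bounds sum to at most $1/\Phi(0)-\Phi(0)$. Hence

$$(1/\Phi)'(0)\le\Phi(0)^{-2}-1.\tag{A5}$$

*Solving (A2).* Let $\Gamma(c)=1/\Phi(0)-1/\phi-r$. When $\Phi(0)=1/2$, (A4) gives $\Gamma\ge2-2^{1-r}-r>0$. When $\Phi(0)=1/\sqrt2$, strict convexity and (A5) give $\Gamma<r(1/\Phi)'(0)-r\le0$. We fix a value of $c$ in between at which $\Gamma=0$. In particular, $\Phi(0)>1/2$.

By (A2), the strictly convex function $1/\Phi(t)-t$ takes equal values at $-r$ and $0$. Its derivative at $0$ is thus positive, which means

$$\Phi'(0)+\Phi(0)^2<0.\tag{A6}$$

Finally, some zero satisfies $|\zeta|^{2p}\ge1/2$, and $\sum_i(1-|\zeta_i|^2)\le-2\log\Phi(0)\le2\log2$. By (A3),

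$$c^2\ge2^{-(M+1)/p}\ge2^{-17},\qquad1+\sum_i\frac{1-|\zeta_i|^2}{|1-\zeta_i|^2}\le39.\tag{A7}$$

### A.2 The trajectory

Let $\Theta(z)=z\Phi(z)$. We denote by $\mathcal K$ the real space of the functions

$$h(z)=h(\infty)+\sum_{i=1}^{2p}\frac{h_i}{1-\zeta_iz}\tag{A8}$$

that have real Taylor coefficients. It has dimension $N$. We equip it with the $\ell^2$ inner product $(\cdot,\cdot)$ of the Taylor coefficients and identify it with $\mathbb R^N$.

We use the following standard facts on model spaces [23]. The space $\mathcal K$ is orthogonal to $\Theta$ and contains the unit vectors $1$ and $\Phi$. For $t\in[-1,1]$, it contains the kernel

$$\psi_t(z)=\frac{1-\Theta(t)\Theta(z)}{1-tz},\qquad\text{with }(h,\psi_t)=h(t)\ \text{ for all }h\in\mathcal K .$$

In particular, $\|\psi_1\|^2=\Theta'(1)$, which is the second quantity bounded in (A7).

The backward shift $Th=(h-h(0))/z$ acts on (A8) by deleting the constant and multiplying $h_i$ by $\zeta_i$. We have $\|Th\|^2=\|h\|^2-h(0)^2$ and $(Th,\Phi)=(h,\Theta)=0$. Hence

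$$Wh=Th+h(0)\Phi$$

defines an orthogonal operator. Its inverse $U$ is Clark's operator [20].

Take $w=1$, the constant function. Then $W1=\Phi$ and $T=WP_0$. A direct computation gives $T\psi_t=t\psi_t-\Theta(t)\Phi$. Since $\psi_t(0)=1$, this is equivalent to

$$tU\psi_t=\psi_t-(1-\Theta(t))\,w.\tag{A9}$$

Set $v=\psi_1/\|\psi_1\|$ and $\bar x=\psi_{-r}$. With $t=-r$, (A9) reads $\bar x_1=\bar x_0-(1+r\phi)w$. Since $(w,\bar x_0)=1$, applying $(-rU)^k$ proves (i).

With $t=1$, (A9) gives $Uv=v$. Moreover,

$$(v,w)=1/\|\psi_1\|,\qquad(w_0,w_1)=(W1)(0)=\Phi(0),\qquad(w_0,w_2)=(W\Phi)(0)=\Phi'(0)+\Phi(0)^2 .$$

Together with (A6), this proves (iii).

Since $q_k=U^kq_0$, it suffices to prove (ii) for $k=0$. From $P_k=U^kP_0U^{-k}$ we obtain

$$q_0=(WP_0)^MU^Mv=T^Mv .$$

Let $\tau_i=\lim_{z\to1/\zeta_i}(1-\zeta_iz)\Theta(z)$. In (A8), the $i$-th coefficient of $\psi_t$ is $-\Theta(t)\tau_i\zeta_i/(\zeta_i-t)$. The $i$-th coefficients of $T^M\psi_1$ and of $\bar x_1$ are therefore

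$$\frac{\zeta_i^M}{1-\zeta_i}\,\tau_i\zeta_i\qquad\text{and}\qquad\frac{r\phi}{\zeta_i+r}\,\tau_i\zeta_i .$$

Both functions vanish at infinity: for the second one, $\bar x_1(\infty)=\phi/\Phi(0)-1-r\phi=0$ by (A2). By (A1), we conclude that

$$q_0=\pm\frac{c}{r\phi\,\|\psi_1\|}\,\bar x_1 .$$

The reproducing property gives

$$(\bar x_1,\bar x_0)=\frac{1-r^2\phi^2}{1-r^2}-(1+r\phi)=-\frac{r(1+r\phi)(\phi-r)}{1-r^2}.$$

So (ii) holds with

$$e=r\,\frac{\|\psi_1\|^2}{c^2}\cdot\frac{\phi^2(1+r)}{1+r\phi}\cdot\frac{1-r}{\phi-r}.$$

The middle fraction is at most one. By (A4) and (A7), $0<e\le130\cdot2^{17}r\le Cr$. □

## B Proof of Lemma 2

We first prescribe the gradients of the run, and then build a function that has them.

### B.1 Filling the memory

Let $\nu$ be a large integer and define $\delta>0$ by $(1+\delta)^\nu=1+e$. We number the iterations from $k_0=-M-1-\nu$. The unknowns are a number $\tau$ near $0$ and unit vectors $\tilde w_k$ near $w_k$, for $-M\le k\le-1$. Set

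$$g_k=\begin{cases}(-1)^{k+M+1}\delta^kv,&k_0\le k\le-M-1,\\ \delta^k\tilde w_k,&-M\le k\le-1,\\ \bar x_k+\tau w_1,&k=0,1,\\ \bar x_k,&k\ge2.\end{cases}$$

Let $u_k=g_{k+1}-g_k$. Let $s_k=-H_kg_k$ for $k<0$, and $s_k=u_k$ for $k\ge0$. Here $H_k$ is obtained from $I+e\,vv^T$ with the latest $\min\{M,k-k_0\}$ pairs.

The pairs with $k\le-M-2$ are parallel to $v$, with $u_k=-(1+\delta)g_k$. By induction,

$$H_k=I+\big((1+\delta)^{-M-1-k}-1\big)vv^T,\qquad k_0\le k\le-M-1.\tag{B1}$$

The pair with index $-M-2$ is proportional to $(v,v)$. The update with it produces the identity, so the earlier pairs have no further effect.

Put $\tilde w_{-M-1}=v$ and $\tilde w_0=g_0$. Up to scaling, the remaining pairs are

$$(H_k\tilde w_k,\ \tilde w_k-\delta\tilde w_{k+1})\quad(-M-1\le k\le-1),\qquad(w_k,w_k)\quad(k\ge0).$$

These formulas define $H_k$, for $k\ge-M-1$, as smooth functions of $(\tilde w,\tau,\delta)$ near the *base point* $\tilde w_k=w_k$, $\tau=\delta=0$.

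We need to solve

$$\Delta_k:=(H_k-I)g_k+g_{k+1}=0,\qquad k\ge0.\tag{B2}$$

For $k\ge M$, this is Lemma 1(ii). For $1\le k<M$, we have $H_kw_{k-1}=w_{k-1}$, so that $w_{k-1}^T\Delta_k=w_{k-1}^T\bar x_{k+1}=0$, again by Lemma 1(ii). Thus $(\Delta_0,\dots,\Delta_{M-1})$ takes values in a fixed space of dimension $M(N-1)+1$. This is also the number of unknowns.

Let $\delta=0$. For $-M\le k\le-1$, the memory contains the pair $(v,v)$ with index $-M-1$. By induction and (4), $H_k=I$ and the $k$-th pair is $(\tilde w_k,\tilde w_k)$. For $0\le k<M$, it follows that

$$\Delta_k=e\,(\tilde q_k^Tg_k)\,\tilde q_k+g_{k+1},$$

where $\tilde q_k$ is defined as $q_k$, with $\tilde w_i$ in place of $w_i$ for $i<0$. Hence (B2) holds at the base point.

We claim that the derivative with respect to $(\tilde w,\tau)$ is injective there. Let $(\dot w,\dot\tau)$ be in its kernel, where $\dot w_i\perp w_i$.

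Take $k=M-1,\dots,2$ in this order and set $i=k-M$. We may assume that $\dot w_l=0$ for $i<l\le-1$. The vectors $g_k$ and $g_{k+1}$ do not vary, so

$$(\dot q_k^T\bar x_k)\,q_k+(q_k^T\bar x_k)\,\dot q_k=0 .$$

Since $q_k^T\bar x_k\ne0$, multiplying by $\bar x_k$ gives $\dot q_k^T\bar x_k=0$, and then $\dot q_k=0$. With $\omega=v^Tw=v^Tw_i\ne0$, this means

$$P_{k-1}\cdots P_{i+1}\,y=0,\qquad y=(v^T\dot w_i)\,w_i+\omega\,\dot w_i .$$

Consecutive vectors $w_l$ are not orthogonal, so the kernel of this product is spanned by $w_{i+1}$. Now $y$ is orthogonal to $v-2\omega w_i$, whereas Lemma 1(iii) gives

$$w_{i+1}^T(v-2\omega w_i)=\omega\,(1-2w_0^Tw_1)\ne0 .$$

Hence $y=0$ and $\dot w_i=0$.

In particular, $\dot w_{-1}=0$. At $\delta=0$ we have the identity $\tilde w_{-1}^T\Delta_0=\tilde w_{-1}^T(\bar x_1+\tau w_1)$. Differentiating it gives $\dot\tau\,w_{-1}^Tw_1=0$, so $\dot\tau=0$ by Lemma 1(iii). The previous argument now applies to $k=1$ and $k=0$ as well, and the claim follows.

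By the implicit function theorem, (B2) has a solution for every small $\delta$, within $O(\delta)$ of the base point. For this solution,

$$H_k=I+O(\delta),\qquad-M\le k\le-1.\tag{B3}$$

Here and below, the constants may depend on $M$ and $r$, but not on $k$ or $\delta$.

### B.2 The objective function

Set $x_k=g_k$ for $k\ge0$, and $x_k=x_{k+1}+H_kg_k$ for $k<0$. By (B2),

$$x_{k+1}-x_k=s_k=-H_kg_k\qquad\text{for all }k\ge k_0 .$$

For $k<0$ we have $\|g_k\|=\delta^k$. By (B1) and (B3), it follows that

$$\|x_{k+1}\|=O(\delta)\|x_k\|,\qquad g_k=H_k^{-1}x_k+O(\delta\|x_k\|).$$

A symmetric correction of rank at most two thus gives a matrix $S_k=H_k^{-1}+O(\delta)$ with $S_kx_k=g_k$. Let $S_0=I$. Again by (B1) and (B3), $S_k-S_{k+1}=O(\delta)$.

Choose a smooth function $\chi$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Define

$$f(x)=\frac12\|x\|^2+\frac12\sum_{k=k_0}^{-1}\chi\!\left(\frac{\|x\|}{\|x_k\|}\right)x^T(S_k-S_{k+1})x .$$

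For small $\delta$, the annuli on which the cutoffs vary are disjoint. Hence every $\nabla^2f(x)$ equals $S_k+O(\delta)$ for some $k\le0$. This gives (i) and strong convexity.

Near $x_k$ with $k<0$, the sum telescopes and $f(x)=\frac12x^TS_kx$. The points $x_k$ with $k\ge0$ lie in the ball $\|x\|<\|x_{-1}\|/4$, where $f(x)=\frac12\|x\|^2$. Thus $\nabla f(x_k)=g_k$ for all $k$.

It remains to check (2) for the unit step. For $k<0$, we have $f(x_k)=\frac12g_k^Tx_k$ and $s_k=-x_k+O(\delta\|x_k\|)$. Therefore

$$\frac{f(x_{k+1})-f(x_k)}{g_k^Ts_k}=\frac12+O(\delta),\qquad\frac{g_{k+1}^Ts_k}{g_k^Ts_k}=O(\delta).$$

For $k\ge2$, by Lemma 1(i), these two ratios equal $(1-r\phi)/2$ and $-r\phi$. For $k=0,1$, they differ from those values by $O(\delta)$.

Since $\phi<1$ and $r\le1-2\gamma$, for large $\nu$ the first ratio always exceeds $\gamma$ and the second is always smaller than $\sigma$. So every unit step is accepted, and the algorithm started at $x_{k_0}$ generates the prescribed sequence. □
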